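# Counting Shared Subgraphs in Ising Model Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locating the subgraph shared by two Ising models on $p$ vertices takes order $\log p$ samples. This paper asks what can be measured about that subgraph before it can be located. Under correlation decay, the number of shared edges can be estimated to within $\epsilon p$ from $O(\log(1/\epsilon))$ samples, independently of $p$. The number of shared vertices, in contrast, requires order $\log p$ samples. More generally, we determine the sample threshold, with its constant, of every local statistic of the shared subgraph. The constant is given by a variational formula involving minimum spanning trees. It is exact for bounded-degree forests at every temperature, and for all bounded-degree graphs in the weak coupling limit.

## 1 Introduction

Related data sets are often described by graphical models that have part of their structure in common. Varici, Sihag and Tajer (2021) introduced the problem of learning only this part for a pair of Ising models. Their method first localizes the $q$ vertices of the shared subgraph, using $O(\lambda^{-2}\log p)$ samples at coupling $\lambda$, and then learns the edges among them.

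Before paying for this, one may want to know how much the two models share. How many edges, vertices or triangles do they have in common? We show that these questions have different sample complexities, and that one formula gives all their thresholds.

### 1.1 Related Work

**Structural comparison.** Sihag and Tajer (2019) use structural similarity as side information for learning. Closest to our edge count, Gangrade et al. (2020) show that a linear number of edge deletions from a *known* forest or high-temperature ferromagnet can be detected from a constant number of samples. Their forest statistic sums over the known edges. Here both graphs are unknown, and the overlap is estimated. Combinatorial properties of a single Ising graph are tested in (Neykov and Liu, 2019).

**Counting versus finding.** Sharp recovery thresholds for hidden sparse graphs appear in (Hou and Liu, 2026). For planted communities, Rush et al. (2022) show that counting is as hard as finding for low-degree algorithms, and Skeja et al. (2026) obtain sharp constants. Our thresholds are information-theoretic, and they separate counting from finding.

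**Techniques.** Polynomial approximation and matched priors are standard in functional estimation (Cai and Low, 2011). Inverse-probability weighting and matched subgraph counts are used for vertex-sampled graphs in (Klusowski and Wu, 2018). Our constants for trees have the two-branch form of the sparse detection boundary (Ingster, 1997; Donoho and Jin, 2004). We know of no earlier sample thresholds for counting shared structure in Ising models.

## 2 Problem Formulation

Let $\mathcal G_i=(V,E_i)$, $i\in\{1,2\}$, be unknown graphs with $|V|=p$. From each model we observe $n$ independent samples of $X_i\in\{\pm1\}^V$, whose pmf is proportional to $\exp(\lambda\sum_{uv\in E_i}x^ux^v)$. The coupling $\lambda>0$ is known, and $t\triangleq\tanh\lambda$. The shared edges are $E_{\rm s}\triangleq E_1\cap E_2$, their endpoints form $V_{\rm s}$, and $q\triangleq|V_{\rm s}|$.

Let $\mathcal I_d$ be the class of graphs of maximum degree at most $d$, where $d\ge2$. Let $\mathcal I_{d,L}$ be the subclass with at most $L$ paths between any two vertices, so that $\mathcal I_{d,1}$ consists of forests. The parameters $d,L,\lambda$ stay fixed as $p\to\infty$.

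**Definition 1.** A *motif* is a connected graph $H$ with at least one edge and maximum degree at most $d$. An *embedding* is an injective vertex map that sends edges to edges, and $N_H$ is the number of embeddings of $H$ in $(V,E_{\rm s})$. A *local statistic* is a finite sum $\Phi=\sum_H\Phi_HN_H$ over non-isomorphic motifs, with nonzero real coefficients $\Phi_H$.

For example, inclusion–exclusion gives

$$|E_{\rm s}|=\tfrac12N_{K_2},\qquad q=\sum_{j=1}^d\frac{(-1)^{j-1}}{j!}N_{K_{1,j}}.\tag{1}$$

**Definition 2.** For a class $\mathcal I$, let $c^*(\Phi,\mathcal I)$ be the infimum of those $c>0$ for which $\lceil c\log p\rceil$ samples suffice to estimate $\Phi$ with error $o(p)$ in probability, uniformly over $\mathcal G_1,\mathcal G_2\in\mathcal I$. Let $n_\epsilon(\mathcal I)$ be the least $n$ that suffices, for all large $p$ and all such pairs, to estimate $|E_{\rm s}|$ within $\epsilon p$ with probability at least $3/4$.

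## 3 Main Results

We begin with the edges, whose number can be estimated at a cost independent of the dimension.

**Theorem 1.** *As $\epsilon\to0$, the following hold.*

1. *For $\mathcal I_{d,L}$ with $t\le1/(L+1)$, and for $\mathcal I_d$ with $t\le1/(2d)$, we have $n_\epsilon=\Theta(t^{-2}\log(1/\epsilon))$. The constants depend only on $d$ and $L$.*
2. *For every $\lambda>0$, we have $n_\epsilon(\mathcal I_{d,1})\sim\log(1/\epsilon)/\log(1+t^2)$.*

For general motifs, define

$$\psi(s)\triangleq\log\frac{(1+t)^{1+s}+(1-t)^{1+s}}2 .$$

This function is convex and increasing on $[0,1]$, with $\psi(0)=0$. As $t\to0$, $2\psi(s)/t^2\to s(1+s)$, and the derivatives converge too. For $\mathbf s\in[0,1]^{E(H)}$, let $\operatorname{mst}(\mathbf s)$ be the least weight of a spanning tree of $H$ under the edge weights $\mathbf s$. Set

$$c(H)\triangleq\sup_{\mathbf s\ne0}\frac{\operatorname{mst}(\mathbf s)-1}{2\sum_e\psi(s_e)},\qquad
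\tau(H)\triangleq\sup_{\mathbf s\ne0}\frac{\operatorname{mst}(\mathbf s)-1}{\sum_es_e(1+s_e)}.\tag{2}$$

The maxima below range over the motifs of $\Phi$.

**Theorem 2.** *For every $\lambda>0$ and every local statistic whose motifs are trees,*
$$c^*(\Phi,\mathcal I_{d,1})=\max_Hc(H).$$

**Theorem 3.** *For every local statistic,*
$$\lim_{\lambda\to0}\lambda^2c^*(\Phi,\mathcal I_d)=\max_H\tau(H).$$

Since $\operatorname{mst}$ is concave and the denominators in (2) are convex, constant weights are optimal for trees and for edge-transitive motifs. In particular, every tree with $k$ edges has

$$c(H)=c_k\triangleq\max_{0<s\le1}\frac{s-1/k}{2\psi(s)}.$$

By (1), the threshold for $q$ in forests is $c_d\log p$. Evaluating (2) gives the following values.

| Shared objects counted | $\lim\lambda^2c^*$ |
|---|---|
| edges | $0$ |
| triangles | $1/6$ |
| two-edge paths | $1/4$ |
| copies of a tree with $k\ge3$ edges | $\frac{\sqrt{k+1}-1}{\sqrt{k+1}+1}$ |
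| cliques on $r\ge4$ vertices | $\frac2r\cdot\frac{\sqrt r-1}{\sqrt r+1}$ |
| vertices, for $d\ge3$ | $\frac{\sqrt{d+1}-1}{\sqrt{d+1}+1}$ |

For comparison, a standard argument bounds the cost of localization. Put $c_\infty\triangleq1/(2\psi'(0))$, so that $\lambda^2c_\infty\to1$.

**Proposition 1.** *If $n\le c\log p$ with $c<c_\infty$, every estimator of $V_{\rm s}$ has $\mathbb E|\hat V_{\rm s}\triangle V_{\rm s}|\ge(1/8-o(1))p$ on some pair of matchings.*

Convexity gives $c_d\le(1-1/d)c_\infty$. Thus in forests, at every temperature, $V_{\rm s}$ can be counted strictly before it can be approximately located.

## 4 Algorithm Details

This section describes the estimator of $N_H$ used for Theorems 2 and 3. Write $W\triangleq V(H)$ and $n=\lceil c\log p\rceil$. We treat two settings together.

- **(F)** The graphs are forests, $H$ is a tree, and $c>c(H)$.
- **(W)** The graphs lie in $\mathcal I_d$, $c=\kappa/t^2$ with $\kappa>\tau(H)$, and $t$ is small.

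The parameters are tilts $s_e\in(0,1]$, a small $\eta>0$ and a large integer $m$, all chosen in Section 5. For a spin array $x\in\{\pm1\}^{W\times n}$ and $e=ww'\in E(H)$, let $Z_e(l)\triangleq x^w(l)x^{w'}(l)$, with average $\bar Z_e$ over $l$.

- **Tilted kernel.** Put $\sigma_e\triangleq\tanh(s_e\lambda)$, $a_e\triangleq\tanh((1+s_e)\lambda)$, and
$$r_e(z)\triangleq e^{-\psi(s_e)}(1+tz)^{s_e}=\frac{1+\sigma_ez}{1+\sigma_et}=\frac{1+a_ez}{1+tz},\qquad z=\pm1.$$
The kernel is
$$I(x)\triangleq\prod_{e,l}r_e(Z_e(l))\cdot\mathbb 1\Big\{|\bar Z_e-a_e|\le\frac{\eta}{c\lambda}\text{ for all }e\Big\}.$$
We call the event in the indicator the *window*.

- **Filter.** For $\emptyset\ne B\subsetneq W$, the operator $\mathsf N_B$ averages a function over the following noise: in each sample independently, with probability $1/4$, flip all the spins of $B$. Define
$$F\triangleq\prod_{\emptyset\ne B\subsetneq W}\ \prod_{j=0}^{m-1}(\mathrm{Id}-2^j\mathsf N_B)\,I.\tag{3}$$
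A monomial that has odd degree in $B$ in exactly $j$ samples is an eigenfunction of $\mathsf N_B$ with eigenvalue $2^{-j}$. Hence, for each $B$, every monomial of $F$ has odd degree in $B$ in at least $m$ samples.

- **Cycle correction.** In (F), set $\Gamma=1$. In (W), take $D=\lceil C_1nt^3\rceil$ additional samples, where $C_1=C_1(d,H)$ is large. Let $Y_j$ be the value of $\prod_er_e(Z_e)-1$ on the $j$-th of them, and set
$$\Gamma\triangleq\sum_{j=0}^D\binom{-n}{j}Y_1\cdots Y_j.$$

**Algorithm 1** Counting a shared motif

1. For every injective $\mathbf u:W\to V$ and $i\in\{1,2\}$, evaluate $f_i(\mathbf u)\triangleq F\,\Gamma$ on the spins of model $i$ at $\mathbf u$.
2. Set $\phi(\mathbf u)\triangleq f_1(\mathbf u)f_2(\mathbf u)$.
3. Return $\hat N_H\triangleq\sum_{\mathbf u}\phi(\mathbf u)$.

For fixed parameters the running time is polynomial in $p$, since $2^{|W|n}=p^{O(1)}$.

## 5 Sample Complexity Analysis

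We first collect correlation inequalities and prove the upper bounds in Theorem 1. We then analyze Algorithm 1, starting with one model and passing to the pair.

### 5.1 Correlation Bounds

Write $\rho_{uv}\triangleq\mathbb E[X^uX^v]$. We use four known properties of zero-field ferromagnets.

**(A)** A sample can be generated by drawing a random subgraph and giving its components independent uniform spins, and $\rho_{uv}$ is the probability that $u$ and $v$ are connected (Edwards and Sokal, 1988). Thus monomials have nonnegative means. A monomial on a disjoint union $U\cup U'$ with odd degree in $U$ has mean at most $\sum_{u\in U,v\in U'}\rho_{uv}$.

**(B)** On edges, $\rho_{uv}\ge t$ (Griffiths, 1967). Also, $\rho_{uv}$ is at most the sum of $t^{\rm length}$ over paths from $u$ to $v$ (Fisher, 1967). In forests, $\rho_{uv}=t^{\operatorname{dist}(u,v)}$.

**(C)** $0\le\operatorname{Cov}(X^uX^v,X^{u'}X^{v'})\le\rho_{uu'}\rho_{vv'}+\rho_{uv'}\rho_{vu'}$ (Griffiths, 1967; Lebowitz, 1974).

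**(D)** If $|g|,|g'|\le1$, then $|\operatorname{Cov}(g(X^U),g'(X^{U'}))|\le\sum_{u\in U,v\in U'}\rho_{uv}$ (Newman, 1980).

At most $d(d-1)^{\ell-2}$ paths of length $\ell\ge2$ join two vertices. Under either hypothesis of Theorem 1(1), property (B) therefore gives

$$t\le\rho_{uv}\le2t\ \text{ on edges},\qquad\rho_{uv}\le\omega t\,2^{2-\operatorname{dist}(u,v)}\ \text{ on non-edges},\tag{4}$$

with $\omega=L/(L+1)$ or $\omega=d/(d+1)$, respectively.

### 5.2 Counting Shared Edges

Let $\bar\rho_{uv}$ be the larger of the correlations in the two models. In all cases of Theorem 1, exponential decay gives constants $m_0,\chi$ with $\sum_v\bar\rho_{uv}^{m_0}\le\chi$ for every $u$. In part 1 they depend only on $d$.

For a polynomial $g(\rho)=\sum_{j=2m_0}^ng_j\rho^j$, define

$$\tilde g(z)\triangleq\sum_jg_j\binom nj^{-1}\sum_{|S|=j}\prod_{l\in S}z_l,\qquad\mathcal V\triangleq\sum_jg_j^2\binom nj^{-1}.$$

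Let $\tilde g_i^{uv}$ be $\tilde g$ evaluated on the $n$ samples of $X_i^uX_i^v$. Its mean is $g$ evaluated at their correlation. Our estimator is $\hat N\triangleq\sum_{u<v}\tilde g_1^{uv}\tilde g_2^{uv}$.

**Lemma 1.** *For fixed $n$ and $g$, we have $\operatorname{Var}\hat N\le2^{m_0}\chi^2\mathcal V^2p^2+o(p^2)$.*

*Proof.* Fix pairs $uv$ and $u'v'$. In model $i$, let $x_i,y_i$ be their correlations, and let $\zeta_i\in[0,1]$ be the covariance in (C). Expanding $\tilde g$ about the mean of its argument gives

$$\mathbb E[\tilde g_i^{uv}\tilde g_i^{u'v'}]=\sum_{j=0}^n\binom nj^{-1}\frac{g^{(j)}(x_i)g^{(j)}(y_i)}{j!^2}\zeta_i^j.\tag{5}$$

Each monomial in (5) is divisible by $\zeta_i^{m_0}$ or by $(x_iy_i)^{m_0}$. The covariance of the two summands of $\hat N$ consists of the terms in the product of (5) over $i$ that contain some $\zeta_i$.

The terms free of all $x_i,y_i$ total at most $\mathcal V^2\zeta_1^{m_0}$. By (C), the sum of $\zeta_1^{m_0}$ over quadruples is at most $2^{m_0}\chi^2p^2$.

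Every other term is bounded by a constant times $\zeta_1^{m_0}(\bar\rho_{uv}+\bar\rho_{u'v'})$ or $(\bar\rho_{uv}\bar\rho_{u'v'})^{m_0}(\zeta_1+\zeta_2)$. Hölder's inequality gives $\sum_v\bar\rho_{uv}=O(p^{1-1/m_0})$, so by (C) these terms sum to $O(p^{2-1/m_0})$. □

*Upper bound in Theorem 1(1).* Take a large integer $K$, put $j_0=\lceil(1+\omega)K/4\rceil$, and define

$$h(x)=\mathbb P[\mathrm{Bin}(K,x/2)\ge j_0],\qquad g(\rho)=h(\rho/t).$$

The polynomial $h$ vanishes to order $j_0$ at zero, and its coefficients have absolute sum at most $2^K$. Hoeffding's inequality bounds $1-h$ on $[1,2]$, and $h$ on $[0,\omega]$, by $e^{-(1-\omega)^2K/8}$.

Also $h(x)\le(8x)^{j_0}$, so a pair at distance $\ell\ge6$ in either graph contributes at most $2^{(5-\ell)j_0}$ to the mean. There are at most $2pd^\ell$ pairs at distance $\ell$. By (4), the bias is $O(pe^{-\Omega(K)})$.

For $n=\lceil2^{12}K/t^2\rceil$, the bound $\binom nj\ge(n/j)^j$ gives $\mathcal V\le4^K2^{-12j_0}\le2^{-K}$. Lemma 1 and Chebyshev's inequality show that $K=O(\log(1/\epsilon))$ suffices. □

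*Upper bound in Theorem 1(2).* Take $j=\lfloor nt^2/(1+t^2)\rfloor$ and

$$g(\rho)=(\rho/t)^j\prod_{\ell=2}^{\ell_0}\frac{\rho-t^\ell}{t-t^\ell}.$$

Then $g(t)=1$, and $g$ vanishes on pairs at distances $2,\dots,\ell_0$. The bias is $O(p\sum_{\ell>\ell_0}d^\ell t^{(\ell-1)j})$, which is $O(p(1+t^2)^{-n})$ for a large constant $\ell_0$. Stirling's formula gives $\mathcal V\le n^{O(1)}(1+t^2)^{-n}$, and Lemma 1 applies. □

### 5.3 Choosing the Tilts

We return to Algorithm 1. Define

$$\beta_e\triangleq2c\psi'(s_e),\qquad\alpha\triangleq2c\sum_e\big(s_e\psi'(s_e)-\psi(s_e)\big).$$

An edge is *cut* by a partition $\mathcal P$ of $W$ if its ends lie in different blocks. The next lemma is where (2) enters the upper bound.

**Lemma 2.** *There are tilts $s_e\in(0,1]$ and $\gamma>0$ such that every partition satisfies*

$$|\mathcal P|+\alpha-\sum_{e\ \rm cut}\beta_e\le2-\gamma.\tag{6}$$

*In (F) the tilts can be taken equal. In (W) the tilts and $\gamma$ can be taken independent of $t$, for $t$ small.*

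*Proof.* For a distribution $\mu$ on partitions, let $s_e$ be the probability that $e$ is cut, and put

$$G(\mu)\triangleq\mathbb E_\mu|\mathcal P|-2c\sum_e\psi(s_e).$$

Every spanning tree contains at least $|\mathcal P|-1$ cut edges. Hence $\mathbb E_\mu|\mathcal P|\le1+\operatorname{mst}(\mathbf s)$, and $c>c(H)$ implies $G(\mu)<2$.

At a maximizer $\mu$, the derivative of $G$ toward the point mass at $\mathcal P$ is nonpositive. Rearranged, this says that the left side of (6) is at most $G(\mu)$. A small perturbation makes all the tilts positive.

For a tree, $G\le1+\sum_e(s_e-2c\psi(s_e))$. A maximizer is therefore obtained by deleting edges independently with one common probability. In (W), run the argument with $\kappa s(1+s)$ in place of $2c\psi(s)$, and use continuity as $t\to0$. □

Fix these tilts. Next choose $\eta$ small, and then, in (W), choose $t$ small. Constants in $O(\eta)$ depend only on $d$ and $H$, and all estimates are for large $p$.

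In both settings $\rho_{uv}\le\theta^{\operatorname{dist}(u,v)}$, with $\theta=t$ in (F) and $\theta=1/2$ in (W). Put $R\triangleq\eta\log p$, and choose the constant $m$ so that $\theta^{mR}\le p^{-2|W|-3}$.

### 5.4 Estimates for One Model

Fix one graph $\mathcal G$ and drop the index $i$.

**Lemma 3.** *There is $\delta>0$, independent of $\eta$, and in (W) also of $t$, with the following properties.*

1. *$|f(\mathbf u)|\le p^{\alpha/2+O(\eta)}$ and $\mathbb E|f(\mathbf u)|\le p^{O(\eta)}$.*
2. *If $\mathbf u$ embeds $H$ in $\mathcal G$, then $\mathbb Ef(\mathbf u)=1+o(1)$. Otherwise $|\mathbb Ef(\mathbf u)|\le p^{-\delta+O(\eta)}$.*
3. *If $\mathbf u(W)$ splits into $b$ blocks at mutual distances exceeding $R$, then $\mathbb E|f(\mathbf u)|\le p^{(2-\gamma-\alpha-b)/2+O(\eta)}$.*

*Proof.* For a sign $Z$ of mean $a_e$, we have $\mathbb E\log(1+tZ)=\psi'(s_e)$. Thus, on the window,

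$$\prod_l(1+tZ_e(l))=p^{\beta_e/2+O(\eta)},\qquad I=p^{\alpha/2+O(\eta)}.\tag{7}$$

By (3), $F$ is $I$ plus a fixed finite linear combination of functions $\mathsf NI$, where $\mathsf N$ is a nonempty product of noise operators. In particular, $|F|\le p^{\alpha/2+O(\eta)}$.

Now allow $\mathsf N=\mathrm{Id}$ as well. For $S\subseteq E(H)$, let $\rho(S)\ge0$ be the one-sample mean of $\prod_{e\in S}Z_e$. The operator $\mathsf N$ multiplies this monomial by some $\nu(S)\in[0,1]$. If $\mathsf N\ne\mathrm{Id}$, then $\nu(\{e\})\le1/2$ for some $e$, because $H$ is connected.

For $A\subseteq E(H)$, put $y_e=a_e$ on $A$ and $y_e=\sigma_e$ elsewhere. Apply (7) to the edges of $A$ and then drop the window. This gives

$$\mathbb E\,\mathsf NI\le p^{-\sum_{e\in A}(\beta_e/2-O(\eta))}M_A^n,\qquad
M_A\triangleq\frac{\sum_S\nu(S)\rho(S)\prod_{e\in S}y_e}{\prod_{e\notin A}(1+\sigma_et)}.\tag{8}$$

Call $(\mathbf u,\mathsf N)$ *exact* if $\mathbf u$ is an embedding and $\mathsf N=\mathrm{Id}$.

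**Setting (F).** Let $k=|E(H)|$, and write $\sigma,\beta$ for the common values of $\sigma_e,\beta_e$. A sample from a forest is generated by independent signs: one of mean $t$ per edge and one of mean zero per component. The monomial $\prod_{e\in S}Z_e$ is the product of a set $J(S)$ of these signs. The map $J$ is linear over $\mathbb F_2$, and it is injective because $H$ is a tree.

Let $\mathcal U$ be a $j$-dimensional subspace of edge sets. Keeping $j$ suitable coordinates of $J$ gives a bijection $J':\mathcal U\to\mathbb F_2^j$ with $\rho(S)\le t^{|J'(S)|}$. For any permutation $\pi$ of $\mathbb F_2^j$, the rearrangement inequality gives

$$\sum_{x\in\mathbb F_2^j}\sigma^{|x|}t^{|\pi(x)|}\le(1+\sigma t)^j,\tag{9}$$

strictly unless $\pi$ preserves Hamming weights.

Taking $\mathcal U$ to be the whole space shows that $M_\emptyset\le1$. Suppose that $(\mathbf u,\mathsf N)$ is not exact. If $J'$ does not preserve weights, then (9) is strict. If it does, then $\rho(S)\le t^{|S|}$ for all $S$, while some singleton has $\nu\rho\le\max(t^2,t/2)$. There are finitely many possible $J'$, so in both cases $M_\emptyset\le1-\delta_0$ with $\delta_0=\delta_0(k,t,\sigma)>0$.

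In the exact case, $\mathbb EI$ is the probability of the window under independent signs of means $a_e$, and it tends to one. This proves parts 1 and 2.

For part 3, contract the blocks, and let $A$ be a spanning tree of the resulting multigraph. Let $\mathcal U$ be its cycle space, so that $S\mapsto S\setminus A$ is a bijection from $\mathcal U$ onto $\mathbb F_2^{k-b+1}$. If $S\notin\mathcal U$, its monomial has odd degree in some block, and (A) gives $\rho(S)=o(1)$. Hence (9) yields $M_A\le1+o(1)$, and

$$\mathbb E|f|\le p^{-(b-1)\beta/2+O(\eta)}.$$

Now apply (6) to a partition obtained by deleting $b-1$ edges of $H$.

**Setting (W).** Since $|Y_j|=O(t)$ and $|\binom{-n}j|\le(2n)^j/j!$ for $j\le D$,

$$|\Gamma|\le(O(nt)/D)^D=p^{O(t\log(1/t))}\le p^\eta .$$

We have $y_e=O(t)$, and (A) gives $\rho(S)=O(t)$ when $|S|=2$. Writing $\nu_e,\rho_e$ for the values at singletons, we obtain

$$M_A=1+\sum_{e\in A}a_e\nu_e\rho_e+\sum_{e\notin A}\sigma_e(\nu_e\rho_e-t)+O(t^3).\tag{10}$$

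By (B), $\rho_e=t+O(t^2)$ if $\mathbf u$ maps $e$ to an edge, and $\rho_e=O(t^2)$ otherwise. Thus $M_\emptyset^n\le p^{O(t)}$, which proves part 1. Outside the exact case, $M_\emptyset^n\le p^{-\delta}$ with $\delta=\kappa\min_es_e/3$.

For part 3, let $A$ consist of all cut edges. These have $\rho_e=o(1)$, so $M_A^n\le p^{O(t)}$. Combine (8) with (6).

It remains to compute $\mathbb Ef$ for an embedding. Put $\Delta=\mathbb EY_1$, which is $O(t^3)$ by (10). Tilt the law of one sample by $\prod_er_e(Z_e)$. The tilted mean of $Z_e$ is $t+\sigma_e+O(t^2)=a_e+O(t^2)$, whereas the window has width of order $\eta t$. The law of large numbers therefore gives $\mathbb EI=(1+\Delta)^n(1-o(1))$.

The tail of the binomial series satisfies

$$|\mathbb E\Gamma-(1+\Delta)^{-n}|\le2^{-D}(1-2|\Delta|)^{-n}.$$

For large $C_1$, it follows that $\mathbb EI\cdot\mathbb E\Gamma\to1$. The remaining terms of $F$ contribute $O(p^{-\delta+\eta})$. Since $F$ and $\Gamma$ are independent, part 2 follows. □

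The trivial partition in (6) gives $\alpha\le1-\gamma$, so $\|F\|_\infty\|\Gamma\|_\infty\le p^{1/2}$. The next lemma shows what the filter achieves.

**Lemma 4.** *Let $\emptyset\ne B\subsetneq W$. Suppose that in one of the graphs, $\mathbf u(B)$ is at distance greater than $R$ from $\mathbf u(W\setminus B)$. Then $|\mathbb E\phi(\mathbf u)|\le p^{-2|W|-1}$. If $\mathbf u(B)$ is also at distance greater than $R$ from $\mathbf u'(W)$ in that graph, then $\operatorname{Cov}(\phi(\mathbf u),\phi(\mathbf u'))=O(p^{-2|W|})$.*

*Proof.* In that model, condition on the random subgraphs of (A). The probability that $\mathbf u(B)$ is connected to the other listed vertices in at least $m$ of the $n$ samples is at most

$$(2n|W|^2\theta^R)^m\le p^{-2|W|-3+o(1)}.$$

Outside this event, each monomial of $F$ has odd degree in $B$ in some sample with no such connection. Flipping the components that meet $\mathbf u(B)$ in this sample preserves the conditional law, negates the monomial, and fixes the other listed spins. The conditional expectation of $\phi(\mathbf u)$, or of $\phi(\mathbf u)\phi(\mathbf u')$ respectively, is therefore zero. Finally, use $|\phi|\le p$. □

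### 5.5 Combining the Two Models

Call two vertices *close* if their distance is at most $R$ in either graph. Each vertex is close to at most $p^{O(\eta)}$ vertices. Call $\mathbf u$ *tight* if in neither graph does $\mathbf u(W)$ split into two sets at distance greater than $R$. There are at most $p^{1+O(\eta)}$ tight maps.

**Bias.** Maps that are not tight contribute $o(1)$, by Lemma 4. Tight maps that are not shared embeddings contribute at most $p^{1-\delta+O(\eta)}$, by Lemma 3. Each of the $O(p)$ shared embeddings contributes $1+o(1)$. Thus $\mathbb E\hat N_H=N_H+o(p)$.

**Variance.** Group $\mathbf u(W)\cup\mathbf u'(W)$ into clusters, the connected components of closeness. There are three cases.

*No cluster meets both images.* By Lemma 4, we may assume that both maps are tight. Let $\ell>R$ be the smaller of the distances between the images in the two graphs.

Every one-sample configuration on either image has probability bounded below, since degrees are bounded. By (D), the joint law of all their samples has density $1+O(n\theta^\ell)$ with respect to the product law. By Lemma 3(1), the covariance is at most $\theta^\ell p^{O(\eta)}$ in absolute value.

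At most $p^{3/2+O(\eta)}$ tight pairs have $\ell\le\log p/(2\log d)$. The others contribute at most $p^{2-\log(1/\theta)/(2\log d)+O(\eta)}$.

*Some cluster meets both images, and another meets only one.* Lemma 4 applies, and the total contribution is $O(1)$.

*Each of the $b$ clusters meets both images.* There are at most $p^{b+O(\eta)}$ such pairs. Applying Lemma 3 in both models bounds each covariance by

$$2\|\phi\|_\infty\,\mathbb E|\phi(\mathbf u)|\le p^{2-\gamma-b+O(\eta)}.$$

The total is at most $p^{2-\gamma+O(\eta)}$.

For small $\eta$, we conclude that $\operatorname{Var}\hat N_H=o(p^2)$. Estimating each motif of $\Phi$ from the same samples proves the upper bounds in Theorems 2 and 3. The additional samples in (W) change $n$ only by a factor $1+O(t^3)$. □

## 6 Necessary Conditions for Counting

In this section we construct two priors with different motif counts and nearly identical data. Each model receives copies of $H$, and corresponding copies coincide except on a set of vertices. The priors differ only in the parity of these sets.

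For $\emptyset\ne B\subseteq W$, a *$B$-unit* consists of vertices labelled by $B\times\{1,2\}$, together with a set $S\subseteq B$. The graph $\mathcal G_1$ has a copy of $H[B]$ on $B\times\{1\}$. The graph $\mathcal G_2$ has a copy in which $w$ sits at $(w,2)$ if $w\in S$, and at $(w,1)$ otherwise. The shared edges are those of $H[B\setminus S]$.

The *sign* of the unit is $(-1)^{|S|}$. Its *record* consists of the $2n$ spin configurations on its two copies, indexed by $B$. The law of the record does not depend on $S$.

Let $N=\lfloor p/(|W|2^{|W|+1})\rfloor$ and $M\le N$. The prior $\pi_\pm$ places the following units on disjoint, uniformly random vertices:

- **Decoys.** For each nonempty $B$, it places $N$ independent $B$-units with $S$ uniform.
- **Targets.** It places $M$ independent $W$-units with $S$ uniform subject to having sign $\pm1$.

All other vertices are isolated. Both graphs lie in $\mathcal I_d$, and they are forests when $H$ is a tree. Let $\mathbb P_\pm$ be the resulting laws of the data.

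Define $\Xi\triangleq\sum_A(2t)^{|A|}$, where $A$ ranges over the edge sets of $H$ with all degrees even. Then $\Xi=1$ for trees, and $\Xi=1+O(t^3)$ in general.

**Lemma 5.** *For every $\mathbf s\in[0,1]^{E(H)}$,*

$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le C_H\,M\,N^{-(1+\operatorname{mst}(\mathbf s))/2}\Big(\Xi\,e^{\sum_e\psi(s_e)}\Big)^n.\tag{11}$$

*Proof.* Change the signs of the targets one at a time, conditioning on the other targets. Give the current target a uniform set $S$, and let $\varepsilon$ be its sign and $Y$ its record. The distance at this step is $\sup_{|g|\le1}\mathbb E[\varepsilon\,g(\text{data})]$.

For a partition $\mathcal P$ of $W$, let $\Lambda_{\mathcal P}$ be the density of $Y$ with respect to independent records of $B$-units, $B\in\mathcal P$. Let $\mathcal A_{\mathcal P}$ be the event that $\mathcal P$ attains

$$T(Y)\triangleq\min_{\mathcal P}N^{-|\mathcal P|}\Lambda_{\mathcal P}(Y),$$

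with ties broken in a fixed order. We bound the contribution of each $\mathcal A_{\mathcal P}$ separately.

Regard the target as a union of $B$-units, $B\in\mathcal P$. Insert each of them at a uniform position $j_B$ in the list of decoy $B$-units. Given $\mathbf j=(j_B)$, the placements and sets in these lists remain uniform. The records have density $\Lambda_{\mathcal P}(Y_{\mathbf j})$ with respect to the law $\mathbb Q$ under which they are independent, where $Y_{\mathbf j}$ joins the selected records. The data are a function of the lists and of independent randomness, so

$$\mathbb E[\varepsilon\,\mathbb 1_{\mathcal A_{\mathcal P}}\,g]=\mathbb E_{\mathbb Q}\Big[g\,(N+1)^{-|\mathcal P|}\sum_{\mathbf j}\varepsilon_{\mathbf j}\,(\Lambda_{\mathcal P}\mathbb 1_{\mathcal A_{\mathcal P}})(Y_{\mathbf j})\Big].$$

Here $\varepsilon_{\mathbf j}$ is the product of the selected signs. These products are orthonormal and independent of the records. By Cauchy–Schwarz, the expression is at most

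$$\big(N^{-|\mathcal P|}\,\mathbb E[\Lambda_{\mathcal P}(Y)\mathbb 1_{\mathcal A_{\mathcal P}}]\big)^{1/2}\le(\mathbb ET)^{1/2}.$$

It remains to bound $\mathbb ET$. For $x\in[0,1]$, let $\mathcal P_x$ be the partition into components of $\{e:s_e\le x\}$. Kruskal's algorithm gives $\int_0^1|\mathcal P_x|\,dx=1+\operatorname{mst}(\mathbf s)$. The edge $e$ is cut for a set of $x$ of measure $s'_e\le s_e$.

With respect to uniform spins, an Ising model has density proportional to $\prod_e(1+tZ_e)$. Its normalizer is the sum of $t^{|A|}$ over even edge sets, which is at least one and does not decrease when edges are added. Hence

$$\Lambda_{\mathcal P}\le\prod_{l\le2n}\prod_{e\ \rm cut}(1+tZ_e(l)).$$

Bounding the minimum $T$ by the geometric mean over $x$ gives

$$\mathbb ET\le N^{-1-\operatorname{mst}(\mathbf s)}\Big(\mathbb E_{\rm unif}\prod_e(1+tZ_e)^{1+s'_e}\Big)^{2n}.$$

Each factor equals $e^{\psi(s'_e)}(1+a'_eZ_e)$ for some $a'_e\in[0,2t]$. The last expectation is therefore at most $\Xi e^{\sum_e\psi(s_e)}$. Summing over partitions and over the $M$ steps proves (11). □

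*Lower bounds in Theorems 2 and 3.* Deleting edges from a motif while keeping it connected cannot decrease either quantity in (2). We can therefore choose a maximizing motif $H$ of $\Phi$ such that no proper spanning subgraph of $H$ is a motif of $\Phi$.

The statistic $\Phi$ is additive over units. The mean contributions of one target under the two priors differ by

$$2^{1-|W|}\sum_{S\subseteq W}(-1)^{|S|}\Phi(H[W\setminus S])=2^{1-|W|}\,\Phi_H\,|\mathrm{Aut}(H)|\ne0,\tag{12}$$

because inclusion–exclusion retains only embeddings that cover $W$. With $M=N$, the two means of $\Phi$ differ by $\Omega(p)$, while both variances are $O(p)$.

Let $n\le c\log p+1$. The right side of (11) tends to zero whenever

$$2c\Big(\sum_e\psi(s_e)+\log\Xi\Big)<\operatorname{mst}(\mathbf s)-1.$$

For a tree, some $\mathbf s$ satisfies this whenever $c<c(H)$. For a general motif, some $\mathbf s$ does so whenever $c=\kappa/t^2$ with $\kappa<\tau(H)$ and $t$ is small. Every estimator then errs by $\Omega(p)$ with probability at least $1/2-o(1)$ on some pair of graphs. □

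*Lower bounds in Theorem 1.* Take $H=K_2$, $s=1$ and $M=\lceil5\epsilon p\rceil$, with $\epsilon<1/80$. By (12), the means of $|E_{\rm s}|$ differ by $M/2\ge2.5\epsilon p$. An estimator with success probability $3/4$ thus forces $\mathrm{TV}\ge1/2-o(1)$. On the other hand, (11) gives $\mathrm{TV}\le C\epsilon(1+t^2)^n$ for an absolute constant $C$. Hence

$$n_\epsilon\ge\frac{\log(1/\epsilon)-O(1)}{\log(1+t^2)}.\qquad\square$$

*Proof of Proposition 1.* Fix a set $U$ of $\lfloor p/4\rfloor$ vertices, and select each of them independently with probability $1/2$. Match the selected vertices to distinct uniform partners outside $U$, using the same matching in both graphs.

Fix $u\in U$ and reveal the rest of the matching. The likelihood ratio for "$u$ is matched" against "$u$ is isolated" is an average of at least $p/2$ terms. Under the latter hypothesis these terms are i.i.d., with mean one and $(1+s)$-th moment $e^{2n\psi(s)}$.

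Independent centered variables satisfy $\mathbb E|\sum_j\xi_j|^{r}\le2\sum_j\mathbb E|\xi_j|^{r}$ for $1\le r\le2$ (von Bahr and Esseen, 1965). The centered $(1+s)$-th moment of the ratio is therefore $O(p^{-s+2c\psi(s)})$, which tends to zero for small $s>0$. So each $u\in U$ is misclassified with probability at least $1/2-o(1)$. □

**Remark 1.** The edges exclusive to one model are essential to these thresholds. If the two forests are known to be equal, two-edge paths correspond to pairs at distance two. Section 5.2 then counts them from constantly many samples, using a polynomial that selects $t^2$ in place of $t$. Without this promise, a pair can be at distance two in both graphs through different midpoints, and the cost rises to $c_2\log p$.

**Remark 2.** Our guarantees are additive, so they are informative when the shared subgraph has linear size. For graphs with cycles, we determine the constant only as $\lambda\to0$. Its exact value at a fixed coupling remains open.
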